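\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{assumptionA}{Assumption A}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\TR}{\tilde R}
\newcommand{\WMM}{W_{\mathrm{MM}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof that transformers are almost optimal\\
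metalearners for linear classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer that is pretrained on related tasks can use their common
structure to learn a new task from a short prompt. Magen and Vardi proved this
for a linear transformer trained on Gaussian mixtures whose means share a
$k$-dimensional subspace of $\R^d$. We give a short and self-contained proof of
their theorem. Each training task defines one rank-one matrix, and the
max-margin transformer is, up to scale, the shortest point in the convex hull
of these matrices. A Gaussian integral shows that every point of the hull
correlates with the projection onto the subspace. A variance computation shows
that some point of the hull is short. One Chernoff bound then controls the test
error. The proof uses weaker assumptions than the original and gives a stronger
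conclusion: the factor $\log^2(B/\delta)$ lost in the exponent, for $B$ tasks
and failure probability $\delta$, shrinks to
$\sqrt{\lceil\log(2/\delta)\rceil}$, and disappears when there are enough tasks.
\end{abstract}

\section{Introduction}

In \emph{in-context learning}, a trained model receives a few labeled examples
of a new task and labels a query while its weights stay fixed
\cite{brown,garg}. When the tasks are related, this is a form of
\emph{metalearning} \cite{baxter}: pretraining should reveal what the tasks have
in common, so that the prompt only needs to supply the rest.

Magen and Vardi \cite{mv} made this precise for mixtures of two Gaussians in
$\R^d$ whose means $\pm\mu$ lie in an unknown $k$-dimensional subspace. If
$\|\mu\|=\TR$, a learner that sees only the prompt needs $\Omega(d/\TR^4)$
examples, and one that is told the subspace needs $\Omega(k/\TR^4)$
(see \cite{gv} and \cite[Section~2.4]{mv}). They showed that the limit of
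gradient descent on a linear attention model attains the second rate up to
logarithmic factors.

Their proof controls the inner products between all pairs of training tasks and
the cancellations in sums of such products. It feeds these estimates into the
KKT conditions, and it constructs two different feasible matrices according to
the number of tasks. The test score is then split into four terms, which are
handled by three tail inequalities. This leads us to ask:

\begin{center}
\emph{How little do we need to know about the training set\\
to prove that the transformer metalearns?}
\end{center}

\subsection{Our contribution}

Two facts about the convex hull of the training tasks turn out to be enough.

\begin{itemize}
\item We prove the main theorem of \cite{mv} from four short lemmas. There are
no estimates on pairs of tasks, no multipliers to bound and no comparison
matrices to design. No concentration theorem is quoted. The probabilistic tools
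are the inequalities of Markov and Jensen and two one-dimensional Gaussian
integrals.
\item The same argument gives a sharper bound with explicit constants
(Theorem~\ref{thm:main}). With enough tasks, it removes the factor
$\log^4(B/\delta)$ from the number of in-context examples required in \cite{mv}.
The original statement is recovered in Corollary~\ref{cor:mv}.
\end{itemize}

\subsection{Related Work}

\paragraph{In-context learning.}
The closest works are \cite{mv} and its predecessor by Frei and Vardi
\cite{fv}, who treated $k=d$ with a strong training signal. The idea of
controlling the test error by a trace and a Frobenius norm is from \cite{fv}.
Testing against the projection onto the subspace and averaging the margin
constraints are from \cite{mv}; Lemmas~\ref{lem:every} and~\ref{lem:some} are
our counterparts of those two steps. Yoon and Yun \cite{yy} recently studied a
multiclass model with a strong training signal. They keep the four-term split
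and the separate estimates of trace and norm, and their bound also loses a
squared logarithm. We know of no earlier proof of the theorem of \cite{mv} other
than the original.

\paragraph{Metalearning.}
The benefit of a shared low-dimensional representation is well understood for
learners designed to exploit it \cite{baxter,mpr,tjj}. Oko et al.\ \cite{oko}
established such a benefit for transformers in a regression problem. We do not
use these results.

\paragraph{Implicit regularization and margins.}
Soudry et al.\ \cite{soudry} showed that gradient descent on separable data
selects the max-margin direction. The description of this direction through a
nearest point of a convex hull is classical \cite{bb,cb}, and we reprove it in
Lemma~\ref{lem:hull}.

\paragraph{Concentration.}
Lemma~\ref{lem:quad} is a bound of Hanson--Wright type \cite{hw}; much more
general ones are known \cite{adamczak}. Its proof adapts the standard device of
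multiplying a spherical vector by an independent radius and applying Jensen's
inequality. Splitting a sample into blocks to gain confidence, as in
Lemma~\ref{lem:some}, is familiar from the median-of-means method \cite{ny}. What
is new here is the way these classical tools are combined.

\section{Preliminaries}

\textbf{Notations.} For matrices, $\ip{U}{W}=\tr(U^\top W)$, the Frobenius and
operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\op}$, and
$\cos(U,W)=\ip{U}{W}/(\|U\|_F\|W\|_F)$. The symbols $\wedge$ and $\vee$ stand for
minimum and maximum. Logarithms are natural. The model below is that of
\cite{mv}.

\subsection{Data Generation Setting}

Fix $k\le d$ and $P\in\R^{d\times k}$ with $P^\top P=I_k$. The projection onto
the shared subspace is $\Pi=PP^\top$, and $\|\Pi\|_F=\sqrt k$.

\begin{assumption}[task distributions]\label{ass:data}
A task with signal strength $R>0$ and prompt length $N\ge1$ consists of the
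pairs $(x_i,y_i)_{i=1}^{N+1}$ given by
\[
x_i=y_i\mu+z_i,\qquad \mu\sim P\cdot\mathsf{Unif}(R\cdot\mathbb S^{k-1}),\qquad
y_i\sim\mathsf{Unif}(\{\pm1\}),\qquad z_i\sim\normal(0,I_d),
\]
where $\mu$ and all the $y_i$ and $z_i$ are independent. The training set
consists of $B$ independent tasks of this kind. The test task is drawn
independently, with $(\TR,M)$ in place of $(R,N)$.
\end{assumption}

\subsection{Attention Model \& Tokenization}

The tokens of a task are the columns
$(x_1,y_1),\dots,(x_N,y_N),(x_{N+1},0)$ of a matrix $E$. The linear attention
model with parameter $W\in\R^{d\times d}$ predicts $y_{N+1}$ by the sign of
\[
\hat y(E;W)=\Big(\frac1N\sum_{i=1}^N y_ix_i\Big)^{\!\top}Wx_{N+1}.
\]
Thus $y_{N+1}\hat y(E;W)=\ip{W}{X}$, where the \emph{task matrix} is
\begin{equation}\label{eq:X}
X:=\Big(\frac1N\sum_{i=1}^N y_ix_i\Big)(y_{N+1}x_{N+1})^\top
=\big(\mu+z/\sqrt N\big)(\mu+z')^\top .
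\end{equation}
Here $z=N^{-1/2}\sum_{i\le N}y_iz_i$ and $z'=y_{N+1}z_{N+1}$ are standard
Gaussian vectors, and $\mu,z,z'$ are independent. For a fixed $W$, we write
$\err(W)=\P\big(\sign\hat y(E;W)\ne y_{M+1}\big)$, where the probability is over
the whole test task, including its mean.

\subsection{Gradient Descent \& Implicit Bias}

Let $X_1,\dots,X_B$ be the matrices of the training tasks. The max-margin
solution is
\begin{equation}\label{eq:mm}
\WMM=\argmin\big\{\|U\|_F^2:\ \ip{U}{X_\tau}\ge1\text{ for }\tau=1,\dots,B\big\}.
\end{equation}
When \eqref{eq:mm} is feasible, gradient descent with a small enough step size
on the logistic or exponential loss of the margins $\ip{W}{X_\tau}$ converges in
direction to $\WMM$ \cite{soudry}. This explains the interest in $\WMM$. As in
\cite{mv}, the theorem concerns $\WMM$ itself.

\section{Main Result}\label{sec:main}

Let $\delta\in(0,1)$ be a failure probability and put
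$m=\lceil\log(2/\delta)\rceil$.

\begin{assumptionA}
The training parameters satisfy $\;8\log(2B/\delta)\le R^2\le d\;$ and
$\;N\ge 8d/R^2$.
\end{assumptionA}

\begin{theorem}\label{thm:main}
Under Assumption A, the following holds with probability at least $1-\delta$
over the training set. Problem \eqref{eq:mm} is feasible, and for all $M\ge1$
and $\TR>0$,
\[
\err(\WMM)\le 2\exp\left(-\frac1{256}
\Bigg(1\wedge\sqrt{\frac{BR^2}{m\,dk}}\Bigg)
\Bigg(\sqrt k\wedge\TR\wedge\sqrt{\frac{M\TR^4}{k}}\Bigg)\right).
\]
\end{theorem}

\begin{corollary}[Theorem 3.1 of Magen and Vardi \cite{mv}]\label{cor:mv}
Let $C=16$ and $c=1/1024$. Let $B/\delta\ge2$, write $L=\log(B/\delta)$, and
suppose that
\[
CL\le R^2\le \frac{d}{CL^2},\qquad d\ge CL^4,\qquad N\ge \frac{Cd}{R^2}\vee1 .
\]
Then, with probability at least $1-\delta$ over the training set,
\[
\err(\WMM)\le 6\exp\left(-\frac{c}{L^2}
\Bigg(1\wedge\sqrt{\frac{BR^2}{dk}}\Bigg)
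\Bigg(\sqrt k\wedge\TR\wedge\sqrt{\frac{M\TR^4}{k}}\Bigg)\right).
\]
\end{corollary}

The two statements compare as follows.

\begin{itemize}
\item Theorem~\ref{thm:main} drops the condition $d\ge CL^4$ and allows $R^2$ to
be as large as $d$.
\item Suppose that Assumption A holds and $B\ge m\,dk/R^2$. The error is then at
most $\epsilon$ once $\sqrt k\wedge\TR\ge256\log(2/\epsilon)$ and
$M\ge256^2\log^2(2/\epsilon)\,k/\TR^4$. For a fixed small $\epsilon$, this prompt
length is within a constant factor of the lower bound $\Omega(k/\TR^4)$ for a
learner that knows $P$. Corollary~\ref{cor:mv} needs an extra factor of $L^4$.
\end{itemize}

\begin{remark}
The condition $B/\delta\ge2$ is automatic unless $B=1$ and $\delta>1/2$. It is
not written in \cite{mv}, but their statement needs $L$ to be bounded away from
zero. Indeed, take any constants $C,c$, let $B=d=k=M=R=\TR=1$ and $N\ge C$, and
let $\delta\to1$. The displayed hypotheses eventually hold and the bound tends
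to $0$, whereas the error is at least the Bayes error $\P(\normal(0,1)>1)$. Any
other fixed threshold above $1$ can replace $2$, with different $C$ and $c$.
Theorem~\ref{thm:main} needs no such condition.
\end{remark}

\section{Proof Sketch}

The complete proof is in Appendix~\ref{app:proofs}. Abbreviate the two factors
in the exponent of Theorem~\ref{thm:main} by
\begin{equation}\label{eq:rhoT}
\rho=1\wedge\sqrt{\frac{BR^2}{m\,dk}},\qquad
T=\sqrt k\wedge\TR\wedge\sqrt{\frac{M\TR^4}{k}} .
\end{equation}
The test score is a single quadratic form in $(\mu,z,z')$, and a Chernoff bound
gives $\err(W)\le2\exp(-T\cos(W,\Pi)/16)$ for every $W\neq0$. So we need
$\cos(\WMM,\Pi)\ge\rho/16$. Only the direction of $\WMM$ matters, and it is the
direction of the shortest point $V$ of $K=\conv\{X_1,\dots,X_B\}$. In this
normalization both parts of the cosine are easy to estimate.

\paragraph{Lower bound on $\ip{V}{\Pi}$.} Each task satisfies
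$\ip{X_\tau}{\Pi}\ge R^2/4$. This inequality is linear, so it holds at
\emph{every} point of $K$, including $V$.

\paragraph{Upper bound on $\|V\|_F$.} As $V$ is shortest, it suffices to find
\emph{some} short point of $K$. An average of $b$ tasks lies in $K$ and has
expected squared norm $O(R^4/k+R^2d/b)$. The best of $m$ disjoint averages gives
$\|V\|_F\le4R^2/(\rho\sqrt k)$. The two regimes of $\rho$ correspond to the
squared mean and the variance of this average.

\section{Conclusion and Future Directions}

The metalearning guarantee for the max-margin transformer follows from a lower
tail bound and two moments of a single training task. One gap to the learner
that knows the subspace remains. Our prompt length, like that of \cite{mv},
grows as $\log^2(1/\epsilon)$, while the lower bound grows as $\log(1/\epsilon)$.
A natural way to close it would be to control the operator norm of $V$ as well.

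\begin{thebibliography}{99}\small
\bibitem{brown} T.~Brown et al. Language models are few-shot learners.
\emph{NeurIPS}, 2020.
\bibitem{garg} S.~Garg, D.~Tsipras, P.~Liang and G.~Valiant. What can
transformers learn in-context? A case study of simple function classes.
\emph{NeurIPS}, 2022.
\bibitem{baxter} J.~Baxter. A model of inductive bias learning. \emph{Journal of
Artificial Intelligence Research} 12, 2000.
\bibitem{mv} R.~Magen and G.~Vardi. Transformers are almost optimal metalearners
for linear classification. \emph{NeurIPS}, 2025. arXiv:2510.19797.
\bibitem{gv} C.~Giraud and N.~Verzelen. Partial recovery bounds for clustering
with the relaxed $K$-means. \emph{Mathematical Statistics and Learning} 1, 2019.
\bibitem{fv} S.~Frei and G.~Vardi. Trained transformer classifiers generalize
and exhibit benign overfitting in-context. \emph{ICLR}, 2025. arXiv:2410.01774.
\bibitem{yy} D.~Yoon and C.~Yun. Transformers can learn multiclass
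classification in-context: Isotropy governs generalization. arXiv:2612.12209,
2026.
\bibitem{mpr} A.~Maurer, M.~Pontil and B.~Romera-Paredes. The benefit of
multitask representation learning. \emph{JMLR} 17, 2016.
\bibitem{tjj} N.~Tripuraneni, C.~Jin and M.~I.~Jordan. Provable meta-learning of
linear representations. \emph{ICML}, 2021.
\bibitem{oko} K.~Oko, Y.~Song, T.~Suzuki and D.~Wu. Pretrained transformer
efficiently learns low-dimensional target functions in-context. \emph{NeurIPS},
2024.
\bibitem{soudry} D.~Soudry, E.~Hoffer, M.~S.~Nacson, S.~Gunasekar and N.~Srebro.
The implicit bias of gradient descent on separable data. \emph{JMLR} 19, 2018.
\bibitem{bb} K.~P.~Bennett and E.~J.~Bredensteiner. Duality and geometry in SVM
classifiers. \emph{ICML}, 2000.
\bibitem{cb} D.~J.~Crisp and C.~J.~C.~Burges. A geometric interpretation of
$\nu$-SVM classifiers. \emph{NIPS}, 1999.
\bibitem{hw} D.~L.~Hanson and F.~T.~Wright. A bound on tail probabilities for
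quadratic forms in independent random variables. \emph{Annals of Mathematical
Statistics} 42, 1971.
\bibitem{adamczak} R.~Adamczak. A note on the Hanson--Wright inequality for
random vectors with dependencies. \emph{Electronic Communications in
Probability} 20, 2015. arXiv:1409.8457.
\bibitem{ny} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}

\subsection{Notations}

Let $K=\conv\{X_1,\dots,X_B\}$, let $V$ be its point of least Frobenius norm,
and let $\rho,T$ be as in \eqref{eq:rhoT}. For $g\sim\normal(0,1)$ we use
$\E e^{tg}=e^{t^2/2}$ and
\begin{equation}\label{eq:chi}
\E e^{tg^2}=(1-2t)^{-1/2}\le e^{t+2t^2}\qquad\text{for }|t|\le1/4 .
\end{equation}
The last inequality is $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

\subsection{Properties of the training set}

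Assumption A is in force in this subsection. It gives $d/N\le R^2/8$ and
$N\ge8$.

\begin{lemma}\label{lem:every}
With probability at least $1-\delta/2$, every $Y\in K$ satisfies
$\ip{Y}{\Pi}\ge R^2/4$.
\end{lemma}

\begin{proof}
For $X$ as in \eqref{eq:X} we have $\ip{X}{\Pi}=\ip{u}{\mu+z'}$, where
$u=\mu+\Pi z/\sqrt N$. Integrate over $z'$, complete the square, and apply
\eqref{eq:chi} with $t=1/(2N)$ to the $k$ squared Gaussians in $\|\Pi z\|^2$:
\[
\E e^{-\ip{X}{\Pi}}=\E e^{\|u\|^2/2-\ip{u}{\mu}}
=e^{-R^2/2}\,\E e^{\|\Pi z\|^2/(2N)}
\le e^{-R^2/2+k/N}\le e^{-3R^2/8}.
\]
By Markov's inequality, $\P(\ip{X}{\Pi}<R^2/4)\le e^{-R^2/8}\le\delta/(2B)$. A
union bound gives the claim for $X_1,\dots,X_B$, and hence for their convex
combinations.
\end{proof}

\begin{lemma}\label{lem:some}
If $B\ge m$, then with probability at least $1-\delta/2$, some $Y\in K$
satisfies $\|Y\|_F\le4R^2/(\rho\sqrt k)$.
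\end{lemma}

\begin{proof}
Given $\mu$, the two factors in \eqref{eq:X} are independent with mean $\mu$.
Therefore
\[
\E X=\E\mu\mu^\top=\frac{R^2}{k}\Pi,\qquad
\E\|X\|_F^2=\Big(R^2+\frac dN\Big)(R^2+d)\le\frac94R^2d .
\]
Fix $m$ disjoint blocks of $b=\lfloor B/m\rfloor\ge B/(2m)$ tasks each. The
average $Y$ of the task matrices in a block lies in $K$, and by independence
\[
\E\|Y\|_F^2\le\|\E X\|_F^2+\frac{\E\|X\|_F^2}{b}
\le\frac{R^4}{k}\Big(1+\frac92\cdot\frac{m\,dk}{BR^2}\Big)
\le\frac{11}{2}\cdot\frac{R^4}{\rho^2k}.
\]
By Markov's inequality, $\|Y\|_F^2>16R^4/(\rho^2k)$ has probability at most
$11/32<1/e$. The blocks are independent, so this happens for all $m$ of them
with probability at most $e^{-m}\le\delta/2$.
\end{proof}

\subsection{Analysis of \texorpdfstring{$\WMM$}{the max-margin solution}}

\begin{lemma}\label{lem:hull}
If $V\ne0$, then \eqref{eq:mm} is feasible and $\WMM=V/\|V\|_F^2$.
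\end{lemma}

\begin{proof}
On $[0,1]$, the function $t\mapsto\|V+t(X_\tau-V)\|_F^2$ is smallest at $0$.
Differentiating there gives $\ip{V}{X_\tau}\ge\|V\|_F^2$, so $V/\|V\|_F^2$ is
feasible. Any feasible $U$ has $\ip{U}{V}\ge1$, because $V\in K$. By
Cauchy--Schwarz, $\|U\|_F\ge1/\|V\|_F$, with equality exactly when
$U=V/\|V\|_F^2$.
\end{proof}

\subsection{An inequality for quadratic forms}

\begin{lemma}\label{lem:quad}
Let $\xi=(\theta,\zeta)$, where $\theta$ is uniform on
$\sqrt k\cdot\mathbb S^{k-1}$ and $\zeta$ is an independent standard Gaussian
vector. If $\|A\|_F\le1/8$, then $\P(\xi^\top A\xi\le0)\le2e^{-\tr A}$.
\end{lemma}

\begin{proof}
Passing to $(A+A^\top)/2$, we may assume that $A$ is symmetric. Let
$r=\|h\|/\sqrt k$, where $h\sim\normal(0,I_k)$ is independent of $\xi$. Then
$g=(r\theta,\zeta)$ is a standard Gaussian vector, $\E r^2=1$, and
$\E r\ge\E\|h\|_1/k=\sqrt{2/\pi}>1/2$. Write $A$ in blocks according to
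$(\theta,\zeta)$, and form $A'$ by dividing its two off-diagonal blocks by
$\E r$. Then $\tr A'=\tr A$, $\|A'\|_F\le1/4$, and
\[
\E\big[g^\top A'g\,\big|\,\xi\big]
=\E\Big[r^2\,\theta^\top A_{11}\theta+\frac{2r}{\E r}\,\theta^\top A_{12}\zeta
+\zeta^\top A_{22}\zeta\,\Big|\,\xi\Big]=\xi^\top A\xi .
\]
The eigenvalues $\lambda_j$ of $A'$ lie in $[-1/4,1/4]$. Markov's inequality,
Jensen's inequality, and \eqref{eq:chi} in an eigenbasis of $A'$ give
\[
\P(\xi^\top A\xi\le0)\le\E e^{-\xi^\top A\xi}\le\E e^{-g^\top A'g}
\le\prod_je^{-\lambda_j+2\lambda_j^2}\le e^{1/8}e^{-\tr A}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Training.} On the event of Lemma~\ref{lem:every} we have $V\ne0$, so
Lemma~\ref{lem:hull} applies and \eqref{eq:mm} is feasible. If $B<m$, then
$\rho T\le\sqrt{BR^2/(md)}<1$ and the claimed error bound exceeds $1$. So let
$B\ge m$. With probability at least $1-\delta$ the events of
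Lemmas~\ref{lem:every} and~\ref{lem:some} both occur, and then
$W:=\WMM/\|\WMM\|_F=V/\|V\|_F$ satisfies
\begin{equation}\label{eq:align}
\ip{W}{\Pi}=\frac{\ip{V}{\Pi}}{\|V\|_F}
\ge\frac{R^2/4}{4R^2/(\rho\sqrt k)}=\frac{\rho\sqrt k}{16}.
\end{equation}

\paragraph{Testing.} Fix such a training set, and any $M\ge1$ and $\TR>0$. Put
$s=\TR/\sqrt k$ and $\sigma=s^2\vee s\vee M^{-1/2}$, so that
$T=\sqrt k\,s^2/\sigma$. Write the test mean as $\mu=sP\theta$ with $\theta$
uniform on $\sqrt k\cdot\mathbb S^{k-1}$, and let $\xi=(\theta,z,z')$. By
\eqref{eq:X},
\[
y_{M+1}\hat y(E;W)=\xi^\top F^\top WG\,\xi,\qquad
F=\begin{pmatrix}sP&M^{-1/2}I_d&0\end{pmatrix},\quad
G=\begin{pmatrix}sP&0&I_d\end{pmatrix}.
\]
Since $GF^\top=s^2\Pi$, $FF^\top=s^2\Pi+I_d/M$ and $GG^\top=s^2\Pi+I_d$, we have
\[
\tr(F^\top WG)=s^2\ip{W}{\Pi},\qquad
\|F^\top WG\|_F^2\le\|F\|_{\op}^2\|G\|_{\op}^2
=\Big(s^2+\frac1M\Big)(s^2+1)\le4\sigma^2 .
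\]
Lemma~\ref{lem:quad} therefore applies to $A=F^\top WG/(16\sigma)$. A
misclassification implies $\xi^\top A\xi\le0$, so by \eqref{eq:align},
\[
\err(\WMM)=\err(W)\le2\exp\Big(-\frac{s^2\ip{W}{\Pi}}{16\sigma}\Big)
\le2\exp\Big(-\frac{\rho T}{256}\Big).
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:mv}}

Since $L\ge\log2$, the hypotheses give
$8\log(2B/\delta)\le16L\le R^2\le d/(16L^2)\le d$ and $N\ge8d/R^2$. Hence
Assumption A holds. Moreover $m\le2L+1\le4L\le16L^4$, so
\[
\rho\ge\frac1{\sqrt m}\Bigg(1\wedge\sqrt{\frac{BR^2}{dk}}\Bigg)
\ge\frac1{4L^2}\Bigg(1\wedge\sqrt{\frac{BR^2}{dk}}\Bigg).
\]
Theorem~\ref{thm:main} now gives the claim with $c=1/1024$. \qed

\end{document}
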